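# The optimal relaxation parameter of the block-SSOR projection method for any number of partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the block-row SSOR (symmetric block Kaczmarz) method for a real nonsingular linear system whose rows are split into $m\ge2$ partitions. Kamath and Sameh proved that for $m=2$ the spectral radius $\rho(\omega)$ of the iteration matrix is least at $\omega=1$. This is known to fail for $m\ge3$. We prove that, for every $m$, the optimal parameter in $(0,2)$ satisfies $|\omega_*-1|\le\tan(\pi/4-\pi/(2m))\sqrt{\rho(\omega_*)}$, and that $\rho(1)\le\rho(\omega_*)^{\sin(\pi/m)}$. If each partition has its own parameter, used in both sweeps, the exponent becomes $1/(m-1)$. Such parameters also reduce the condition number that governs conjugate gradient acceleration by a factor of at most $m-1$. All four constants are best possible for every $m$.

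**Keywords.** Block Kaczmarz method, conjugate gradient algorithm, nilpotent contractions, optimal relaxation parameter, projection methods, symmetric successive overrelaxation.

## 1. Introduction

Row projection methods solve a system

$$Ax=f, \tag{1.1}$$

with $A$ real, nonsingular and of order $N$, by projecting the iterate in turn onto the solution sets of $m$ groups of equations. They converge whatever the eigenvalues of $A$ may be. When each forward sweep is followed by a backward one, the iteration matrix is symmetric and the conjugate gradient method can be used for acceleration [2]. The resulting block-SSOR method contains a relaxation parameter $\omega$, whose best value is in general expensive to find.

Kamath and Sameh [9, Theorem 2.4] showed that for two partitions $\omega=1$ is optimal for every $A$. Related results hold for SSOR with a red-black ordering [1,8,13]. More partitions are often preferred, since they lead to smaller least squares problems; three are already used in [9, Section 4.2]. Bramley and Sameh [3] observed that $\omega=1$ is then no longer optimal in general (see also [5]), although it remains the customary choice.

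Other work estimates the rate of convergence itself. Xu and Zikatanov [12] give an exact variational formula for it. Oswald and Zhou [10] bound it in terms of the spectrum, and Yu and Diakonikolas [14] give tight bounds for the unrelaxed point method. Hansen and Hochstenbach [7] study the spectra of the Kaczmarz method and its symmetric variant, and remark that $\omega=1$ serves well in practice. As far as we know, it has not been determined for any $m\ge3$ how far the optimal parameter can be from 1, or how much can be lost by not using it.

In this paper, we answer both questions for every $m\ge2$. Put

$$\tau_m=\tan\Big(\frac\pi4-\frac\pi{2m}\Big),\qquad \sigma_m=\sin\frac\pi m ,$$

and let $\rho(\omega)$ be the spectral radius of the iteration matrix. We obtain the following results.

(i) The optimal parameter satisfies $|\omega_*-1|\le\tau_m\sqrt{\rho(\omega_*)}$. Equality can occur, on either side of 1, for every value of $\rho(\omega_*)$ in $(0,1)$.

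(ii) For all $0<\omega<2$ we have $\rho(1)\le\rho(\omega)^{\sigma_m}$, and the exponent cannot be increased.

(iii) Suppose that each partition has its own parameter in $(0,2)$, the same in both sweeps. Then neither the rate $-\ln\rho$ nor the condition number of the system solved by conjugate gradients improves by a factor greater than $m-1$. This factor cannot be decreased.

Since $\tau_2=0$ and $\sigma_2=1$, each statement contains the theorem of Kamath and Sameh as the case $m=2$.

In Section 2, we express $\rho(\omega)$ through a Möbius transform of a single nilpotent matrix and prove the inequalities in (i) and (ii). Section 3 treats conjugate gradient acceleration and the inequalities in (iii). In Section 4, we construct model problems which show that the constants are best possible.

All vectors and matrices are real, and $\|\cdot\|$ is the Euclidean or the spectral norm. A contraction is a matrix of norm at most 1.

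## 2. Projection methods

### 2.1. A block-SSOR method

Let $A^{T}=[B_1,\dots,B_m]$, where $B_i$ has $N_i\ge1$ columns, and partition $f$ conformally. Let $P_i=B_i(B_i^TB_i)^{-1}B_i^T$, and choose $\omega_1,\dots,\omega_m\in(0,2)$.

**Algorithm 2.1** (Block-row SSOR method with $m$ partitions)

*Step 1:* Choose $x_0$ and set $k=0$.

*Step 2:* Set $z=x_k$. For $i=1,\dots,m$, and then for $i=m,\dots,1$, compute

$$z\leftarrow z+\omega_iB_i(B_i^TB_i)^{-1}(f_i-B_i^Tz).$$

*Step 3:* Set $x_{k+1}=z$. Unless the iteration has converged, increase $k$ and return to Step 2.

With $\Omega=\operatorname{diag}(\omega_1I_{N_1},\dots,\omega_mI_{N_m})$, each iteration multiplies the error by

$$Q(\Omega)=E^TE,\qquad E=(I-\omega_mP_m)\cdots(I-\omega_1P_1).$$

We denote the spectral radius of $Q(\Omega)$ by $\rho(\Omega)$, and the eigenvalues of $I-Q(\Omega)$ by

$$\mu_1(\Omega)\le\dots\le\mu_N(\Omega)\le1 .$$

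Thus $\mu_1=1-\rho$. When $\Omega=\omega I$ we write $\omega$ for the argument. Throughout, $\alpha_i=1-\omega_i$ and $\alpha=1-\omega$. A value $\omega\in(0,2)$ is called *optimal* if it minimizes $\rho(\omega)$.

That $\omega=1$ need not be optimal is seen from the example in [3,5] whose three partitions are the rows $(1,0,0)$, $(1,1,0)$ and $(1,0,1)$. There $\rho(1)=(7+\sqrt{17})/16\approx0.695$, while $\rho(0.9)\approx0.686$.

### 2.2. Reduction to a triangular contraction

Let the columns of $U_i$ be an orthonormal basis of the range of $B_i$, and let $U=[U_1,\dots,U_m]$. This matrix is nonsingular. Write

$$G=U^TU=I+L+L^T,$$

with $L$ strictly block lower triangular, and define

$$T=-L^T(I+L^T)^{-1}. \tag{2.1}$$

Note that $T$ does not depend on the parameters. For a vector $u$ with blocks $u_1,\dots,u_m$, let

$$d_i(u)=\|u_i\|^2-\|(Tu)_i\|^2,\qquad h_i(u)=\frac{\|u_i+\alpha_i(Tu)_i\|^2}{1-\alpha_i^2},$$

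and put $D=\sum_i d_i$ and $H=\sum_i h_i$.

The first part of the next proof is the familiar identification of the method with SSOR on the Gram matrix [2], and is closely related to the identity of [12]. What we add is the change of variables that introduces $T$.

**Lemma 2.2.** *The matrix $T$ is strictly block upper triangular and $\|T\|<1$. Every matrix with these two properties arises from some nonsingular $A$. The forms $D$ and $H$ are positive definite, and the $\mu_j(\Omega)$ are the eigenvalues of $D$ relative to $H$.*

**Proof.** Given $e_0$, let $z_i=U_i^Te_{i-1}$ and $e_i=e_{i-1}-\omega_iU_iz_i$, so that $e_m=Ee_0$. The vector $z$ with blocks $z_i$ satisfies $(I+L\Omega)z=U^Te_0$. Moreover,

$$\|e_{i-1}\|^2-\|e_i\|^2=(1-\alpha_i^2)\|z_i\|^2 .$$

Summing over $i$, and writing $\Gamma=\Omega(2I-\Omega)$, we obtain

$$I-Q(\Omega)=UW^{-1}U^T,\qquad W=(I+L\Omega)\Gamma^{-1}(I+\Omega L^T).$$

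Hence $I-Q(\Omega)$ is similar to $W^{-1}G$, where $W$ and $G$ are positive definite.

Now substitute $v=(I+T)u=(I+L^T)^{-1}u$. Then $L^Tv=-Tu$, so $(I+\Omega L^T)v=u+(I-\Omega)Tu$. It follows that $v^TWv=H(u)$, and that

$$v^TGv=\|u+Tu\|^2-2(u+Tu)^TTu=\|u\|^2-\|Tu\|^2=D(u). \tag{2.2}$$

This proves the statement on the eigenvalues and shows that $\|T\|<1$. The triangular form of $T$ is clear from (2.1).

Conversely, given such a $T$, put $L^T=-T(I+T)^{-1}$ and $G=I+L+L^T$. Then (2.1) and (2.2) hold, so $G$ is positive definite. Any square $A$ with $AA^T=G$ gives back $T$, with $U=A^T$. □

We shall make repeated use of the identity

$$\|a+\alpha b\|^2-\|\alpha a+b\|^2=(1-\alpha^2)(\|a\|^2-\|b\|^2). \tag{2.3}$$

For a contraction $S$ and $|\alpha|<1$, define

$$\varphi_\alpha(S)=(\alpha I+S)(I+\alpha S)^{-1}.$$

This matrix maps $u+\alpha Su$ to $\alpha u+Su$. By (2.3) it is a contraction, and its norm is less than 1 if $\|S\|<1$. Also,

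$$\varphi_\delta(\varphi_\alpha(S))=\varphi_{(\alpha+\delta)/(1+\alpha\delta)}(S),$$

so that $\varphi_{-\alpha}$ is the inverse of $\varphi_\alpha$.

When all the parameters equal $\omega$, (2.3) gives

$$1-\frac{D(u)}{H(u)}=\frac{\|\alpha u+Tu\|^2}{\|u+\alpha Tu\|^2}.$$

Lemma 2.2 therefore yields

$$\rho(\omega)=\|\varphi_{\alpha}(T)\|^2,\qquad \rho(1)=\|T\|^2. \tag{2.4}$$

Since $\varphi_\alpha(T)-\alpha I=(1-\alpha^2)T(I+\alpha T)^{-1}$ is strictly block upper triangular, we have $\rho(\omega)\ge\alpha^2$. As $\rho$ is continuous and $\rho(1)<1$, an optimal parameter exists.

### 2.3. Location of the optimal omega

We need two lemmas. Haagerup and de la Harpe [6] proved that a contraction with $S^m=0$ has numerical radius at most $\cos(\pi/(m+1))$; see [4] for extensions to functions of $S$. The first lemma is a variant of their inequality for vectors at which the norm is attained.

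**Lemma 2.3.** *Let $S$ be a contraction with $S^m=0$, and let $\|Su\|=\|u\|=1$. Then $|u^TSu|\le\cos(\pi/m)$.*

**Proof.** Let $y_k=(I-S^TS)^{1/2}S^ku$. Then $y_0=0$, and $y_k=0$ for $k\ge m$. Both of the following sums telescope:

$$\sum_{k\ge0}\|y_k\|^2=1,\qquad \sum_{k\ge0}y_k^Ty_{k+1}=u^TSu .$$

Hence $|u^TSu|\le\sum_{k=1}^{m-2}\|y_k\|\,\|y_{k+1}\|$. The right-hand side is a Rayleigh quotient of the tridiagonal matrix of order $m-1$ with zero diagonal and off-diagonal entries $1/2$. The largest eigenvalue of that matrix is $\cos(\pi/m)$. □

The second lemma adapts to Möbius transforms the criterion of Stampfli [11] for minimizing $\|X-\lambda I\|$.

**Lemma 2.4.** *Let $X=\varphi_\alpha(T)$ and $s=\|X\|$. Then $\omega=1-\alpha$ is optimal if and only if there is a vector $x\ne0$ with*

$$\|Xx\|=s\|x\|,\qquad x^TXx=0. \tag{2.5}$$

*In that case*

$$\|\varphi_\delta(X)\|^2\ge\frac{\delta^2+s^2}{1+\delta^2s^2},\qquad |\delta|<1, \tag{2.6}$$

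*and no other parameter is optimal.*

**Proof.** By (2.4) and the composition rule, $\|\varphi_\delta(X)\|^2$ runs through the values of $\rho$ as $\delta$ runs through $(-1,1)$.

If (2.5) holds, we obtain (2.6) by applying $\varphi_\delta(X)$ to $x+\delta Xx$. Since $s<1$, the right-hand side of (2.6) exceeds $s^2$ for $\delta\ne0$. Thus $\omega$ is the only optimal parameter.

Suppose now that no $x\ne0$ satisfies (2.5), and let

$$F_0(x)=s^2\|x\|^2-\|Xx\|^2,\qquad F_1(x)=2(1-s^2)x^TXx .$$

The form $F_0$ is positive semidefinite. The form $F_1$ has no nontrivial zero on the null space of $F_0$, so $\eta F_1$ is positive definite there for one of the signs $\eta=\pm1$. By a Schur complement argument, there are $\varepsilon_0,c>0$ with $F_0+\varepsilon_0\eta F_1\ge c\|x\|^2$. Taking a convex combination with $F_0$ gives

$$F_0+\varepsilon\eta F_1\ge(c\varepsilon/\varepsilon_0)\|x\|^2,\qquad 0<\varepsilon\le\varepsilon_0 .$$

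For $\delta=-\eta\varepsilon$ we then have

$$s^2\|x+\delta Xx\|^2-\|\delta x+Xx\|^2=F_0+\varepsilon\eta F_1-\varepsilon^2(\|x\|^2-s^2\|Xx\|^2)\ge\Big(\frac{c\varepsilon}{\varepsilon_0}-\varepsilon^2\Big)\|x\|^2 .$$

For small $\varepsilon$ this shows that $\|\varphi_\delta(X)\|<s$, so $\omega$ is not optimal. □

We denote the optimal parameter by $\omega_*$, and record that

$$\frac{2\tau_m}{1+\tau_m^2}=\cos\frac\pi m,\qquad \frac{1-\tau_m^2}{1+\tau_m^2}=\sigma_m. \tag{2.7}$$

**Theorem 2.5.** *For every nonsingular $A$ with $m\ge2$ partitions,*

$$|\omega_*-1|\le\tau_m\sqrt{\rho(\omega_*)}. \tag{2.8}$$

**Proof.** Let $\alpha=1-\omega_*$, $X=\varphi_\alpha(T)$ and $s=\|X\|=\sqrt{\rho(\omega_*)}$. We know that $|\alpha|\le s$, so we may assume $s>0$. Let $x$ satisfy (2.5), and put

$$Y=X/s,\qquad \beta=\alpha/s .$$

Then $Y$ is a contraction, and $Y-\beta I$ is strictly block upper triangular. If $|\beta|=1$, the diagonal entries of $Y$ have modulus 1 while its columns have norm at most 1. This forces $Y=\beta I$, contrary to $x^TYx=0$. Hence $|\beta|<1$.

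The matrix

$$S=\varphi_{-\beta}(Y)=(Y-\beta I)(I-\beta Y)^{-1}$$

is a strictly block upper triangular contraction. In particular $S^m=0$, and $Y=\varphi_\beta(S)$. Write $x=u+\beta Su$, and scale $x$ so that $\|u\|=1$. Then $Yx=\beta u+Su$. Since $\|Yx\|=\|x\|$, identity (2.3) gives $\|Su\|=1$. Therefore

$$0=x^TYx=2\beta+(1+\beta^2)\,u^TSu .$$

By Lemma 2.3, $2|\beta|/(1+\beta^2)\le\cos(\pi/m)$. The function $2t/(1+t^2)$ is increasing on $[0,1]$, so (2.7) gives $|\beta|\le\tau_m$. This is (2.8). □

Since $\rho(\omega_*)\le\rho(1)$, a search for $\omega_*$ can be confined to the interval $|\omega-1|\le\tau_m\sqrt{\rho(1)}$.

### 2.4. The cost of taking omega equal to one

**Theorem 2.6.** *For every nonsingular $A$ with $m\ge2$ partitions, and every $\omega\in(0,2)$,*

$$\frac{\sqrt{\rho(\omega)}}{1-\rho(\omega)}\ \ge\ \sigma_m\,\frac{\sqrt{\rho(1)}}{1-\rho(1)}. \tag{2.9}$$

*Consequently,*

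$$\rho(1)\le\rho(\omega)^{\sigma_m},\qquad 1-\rho(1)\ge\sigma_m\,(1-\rho(\omega)). \tag{2.10}$$

**Proof.** Let $r=\|T\|$ and $s=\|\varphi_\alpha(T)\|$. All the assertions are trivial if $r=0$, so let $r>0$. Choose a unit vector $u$ with $\|Tu\|=r$. By Lemma 2.3, applied to $T/r$, the angle between $u$ and $Tu$ has sine at least $\sigma_m$. The parallelogram spanned by these two vectors thus has area at least $r\sigma_m$.

Put $a=\alpha u+Tu$ and $b=u+\alpha Tu$. The linear map taking the pair $(u,Tu)$ to $(b,a)$ has determinant $1-\alpha^2$. Hence the parallelogram spanned by $a$ and $b$ has area at least $(1-\alpha^2)r\sigma_m$. Together with (2.3), this gives

$$\|a\|\,\|b\|\ge(1-\alpha^2)\,r\sigma_m,\qquad \|b\|^2-\|a\|^2=(1-\alpha^2)(1-r^2).$$

Now $a=\varphi_\alpha(T)b$, so $\|a\|/\|b\|\le s<1$. Since $t/(1-t^2)$ is increasing on $[0,1)$,

$$\frac{s}{1-s^2}\ \ge\ \frac{\|a\|\,\|b\|}{\|b\|^2-\|a\|^2}\ \ge\ \frac{\sigma_m r}{1-r^2}.$$

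By (2.4), this is (2.9).

In particular $s>0$. With $r=e^{-\gamma}$ and $s=e^{-g}$, the inequality reads $\sinh\gamma\ge\sigma_m\sinh g$. By convexity, $\sigma_m\sinh g\ge\sinh(\sigma_mg)$. Thus $\gamma\ge\sigma_mg$, which is the first part of (2.10). The second part follows from $t^{\sigma_m}\le1-\sigma_m(1-t)$ for $0\le t\le1$. □

Because $Q$ is symmetric, $\|Q^k\|=\rho^k$. If some $\omega$ guarantees a prescribed reduction of the error in $k$ iterations, then $\omega=1$ guarantees it in $\lceil k/\sigma_m\rceil$ iterations.

Two further remarks apply. First, the proofs of Theorems 2.5 and 2.6 use $m$ only through Lemma 2.3. That lemma is applied to $T/r$ and to $S$, each of which is the product of $L^T$ and a matrix commuting with it. Hence $m$ may be replaced by any $p\ge2$ for which $L^p=0$.

Second, any symmetric positive definite matrix can be written as $AA^T$, and its block-SSOR iteration matrix is then similar to $Q$. The results of this paper therefore also hold for SSOR on such a matrix with $m$ diagonal blocks, or with an $m$-color ordering.

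## 3. Acceleration of the block-SSOR method

### 3.1. Conjugate gradient acceleration

The accelerated method applies conjugate gradients to a system with matrix $I-Q(\Omega)$. The standard bound on the number of iterations is proportional to the square root of

$$\kappa(\Omega)=\mu_N(\Omega)/\mu_1(\Omega).$$

Relaxation changes both ends of the spectrum, so a separate argument is needed. For $\Omega=I$ we have $H(u)=\|u\|^2$, and the $\mu_j(1)$ are the eigenvalues of $I-T^TT$. As $T$ is singular, $\mu_N(1)=1$ and $\kappa(1)=1/(1-\rho(1))$.

**Theorem 3.1.** *For every nonsingular $A$ with $m\ge2$ partitions, and every $\omega\in(0,2)$,*

$$\kappa(1)\le\sigma_m^{-2}\,\kappa(\omega).$$

**Proof.** We may assume $r=\|T\|>0$, since otherwise $\kappa(1)=1$. A vector supported in the first block is annihilated by $T$, so $D/H=1-\alpha^2$ at that vector. Thus $\mu_N(\omega)\ge1-\alpha^2$.

Let $u$ and $b$ be as in the proof of Theorem 2.6. The norm of $b$ is at least the distance from $u$ to the line spanned by $Tu$, which is at least $\sigma_m$. Hence

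$$\mu_1(\omega)\le\frac{D(u)}{H(u)}=\frac{(1-\alpha^2)(1-r^2)}{\|b\|^2}\le\frac{(1-\alpha^2)(1-r^2)}{\sigma_m^2}.$$

Dividing the two estimates gives $\kappa(\omega)\ge\sigma_m^2/(1-r^2)=\sigma_m^2\kappa(1)$. □

### 3.2. A different parameter for each partition

We now allow $\omega_1,\dots,\omega_m$ to differ. Conjugate gradients is unaffected by a scaling of the matrix, so we normalize the largest eigenvalue to 1. We can then compare all the eigenvalues.

**Theorem 3.2.** *Let $A$ be nonsingular with $m\ge2$ partitions, and let*

$$C=1+\rho(1)+\dots+\rho(1)^{m-2}.$$

*For all $\omega_1,\dots,\omega_m\in(0,2)$,*

$$\frac{\mu_j(\Omega)}{\mu_N(\Omega)}\le C\,\mu_j(1),\qquad j=1,\dots,N. \tag{3.1}$$

*In particular,*

$$\rho(1)^{m-1}\le\rho(\Omega),\qquad \kappa(1)\le(m-1)\,\kappa(\Omega). \tag{3.2}$$

**Proof.** Write $\mu=\mu_N(\Omega)$ and $r=\|T\|$. Note that $(Tu)_i$ depends only on $u_{i+1},\dots,u_m$. Also, by (2.3),

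$$h_i(u)-d_i(u)=\frac{\|\alpha_iu_i+(Tu)_i\|^2}{1-\alpha_i^2}\ge0. \tag{3.3}$$

We first show that, for every $u$ and every $k$,

$$\sum_{i\ge k}d_i(u)\le\mu H(u). \tag{3.4}$$

If $\mu=1$, this follows from (3.3) and $h_i\ge0$. If $\mu<1$, then $Q(\Omega)$ is nonsingular, and so every $\alpha_i$ is nonzero. Let $\tilde u_i=u_i$ for $i\ge k$. For $i=k-1,\dots,1$, define in turn $\tilde u_i=-(T\tilde u)_i/\alpha_i$. By (3.3),

$$d_i(\tilde u)=h_i(\tilde u)\ge\mu h_i(\tilde u),\qquad i<k .$$

For $i\ge k$, the forms $d_i$ and $h_i$ take the same values at $\tilde u$ as at $u$. Since $D(\tilde u)\le\mu H(\tilde u)$ by Lemma 2.2, we conclude that $\sum_{i\ge k}(d_i(u)-\mu h_i(u))\le0$. This implies (3.4).

Next let $t_k=\sum_{i\ge k}\|u_i\|^2$, with $t_{m+1}=0$. The blocks $(Tu)_i$, $i\ge k$, do not change when $u_1,\dots,u_k$ are set to zero. Hence $\sum_{i\ge k}\|(Tu)_i\|^2\le r^2t_{k+1}$, and (3.4) gives

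$$t_k-r^2t_{k+1}\le\mu H(u).$$

We multiply by $r^{2(k-2)}$ and sum over $k=2,\dots,m$. As $r^2=\rho(1)$, the result is $t_2\le C\mu H(u)$. In other words,

$$\|u\|^2\le C\mu H(u)\qquad\text{whenever } u_1=0. \tag{3.5}$$

The first block column of $T$ is zero. Therefore $I-T^TT=\operatorname{diag}(I_{N_1},Z)$, where no eigenvalue of $Z$ exceeds 1. For $j\le N-N_1$, there is thus a subspace of dimension $j$ on which $u_1=0$ and $D(u)\le\mu_j(1)\|u\|^2$. By (3.5), $D(u)\le C\mu\,\mu_j(1)H(u)$ on this subspace, and (3.1) follows from the Courant–Fischer theorem. For $j>N-N_1$ we have $\mu_j(1)=1$, and (3.1) holds because $C\ge1$.

Finally, take $j=1$. Since $\mu\le1$,

$$1-\rho(\Omega)\le\frac1{\kappa(\Omega)}\le C\,(1-\rho(1))=1-\rho(1)^{m-1}.$$

Together with $C\le m-1$, this gives both parts of (3.2). □

## 4. Model problems

In this section, we show that the constants in (2.8), (2.10) and (3.2) cannot be improved. By Lemma 2.2, it is enough to specify $T$. We take $N=m$, with one row in each partition. Let $J$ be the shift matrix, defined by $(Ju)_j=u_{j+1}$ for $j<m$ and $(Ju)_m=0$.

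### 4.1. A common parameter

**Model Problem 1.** For $0<s<1$ and $\eta=\pm1$, let

$$\beta=\eta\tau_m,\qquad \alpha=s\beta,\qquad X=s\,\varphi_\beta(J),\qquad T=\varphi_{-\alpha}(X).$$

The matrix $X$ is upper triangular with diagonal entries $\alpha$, and $\|X\|\le s$. Hence $T$ is strictly upper triangular with $\|T\|<1$.

**Theorem 4.1.** *For Model Problem 1, $\rho(\omega_*)=s^2$ and $\omega_*=1-\eta\tau_ms$, so that equality holds in (2.8). Moreover,*

$$\lim_{s\to1}\frac{\ln\rho(1)}{\ln\rho(\omega_*)}=\lim_{s\to1}\frac{1-\rho(1)}{1-\rho(\omega_*)}=\sigma_m .$$

**Proof.** Let $u$ be the unit vector with $u_j$ proportional to $(-\eta)^j\sin((j-1)\pi/m)$. Since $u_1=0$, we have $\|Ju\|=1$. The remaining entries form an eigenvector of the tridiagonal matrix in the proof of Lemma 2.3, with eigenvalue $-\eta\cos(\pi/m)$. So, by (2.7),

$$u^TJu=-\eta\cos\frac\pi m=-\frac{2\beta}{1+\beta^2}.$$

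For $x=u+\beta Ju$ we have $Xx=s(\beta u+Ju)$. It follows from (2.3) that $\|Xx\|=s\|x\|$, so that $\|X\|=s$. Also,

$$x^TXx=s\big(2\beta+(1+\beta^2)u^TJu\big)=0 .$$

Since $X=\varphi_\alpha(T)$, Lemma 2.4 shows that $\omega_*=1-\alpha$ and $\rho(\omega_*)=s^2$.

Now use (2.6) with $\delta=-\alpha$, together with (2.10). We obtain

$$\sigma_m\le\frac{1-\rho(1)}{1-s^2}\le\frac{1-\alpha^2}{1+\alpha^2s^2}.$$

As $s\to1$, the right-hand side tends to $\sigma_m$ by (2.7). Both spectral radii tend to 1, so the ratio of their logarithms has the same limit. □

### 4.2. Separate parameters

**Model Problem 2.** For $0<\delta<1$, let $\omega_1=\omega_m=1$, and let $\omega_i=2-\delta$ for $1<i<m$. Define a symmetric positive definite matrix $K$ of order $m-1$ by

$$w^TKw=\sum_{i=2}^{m-1}\frac{(w_i+\alpha_iw_{i+1})^2}{1-\alpha_i^2}+w_m^2,\qquad w=(w_2,\dots,w_m)^T .$$

For small $\varepsilon>0$, let $R$ be the upper triangular Cholesky factor of $I-\varepsilon K$, so that $R^TR=I-\varepsilon K$. Put

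$$T=\begin{bmatrix}0&R\\0&0\end{bmatrix}.$$

This matrix of order $m$ is strictly upper triangular, and $\|T\|=\|R\|<1$.

**Theorem 4.2.** *For Model Problem 2,*

$$\lim_{\delta\to0}\lim_{\varepsilon\to0}\frac{\ln\rho(\Omega)}{\ln\rho(1)}=\lim_{\delta\to0}\lim_{\varepsilon\to0}\frac{\kappa(1)}{\kappa(\Omega)}=m-1 .$$

**Proof.** Write $u=(u_1,w^T)^T$. Then $D(u)=u_1^2+\varepsilon\,w^TKw$. Since $\alpha_1=0$, we also have $H(u)=u_1^2+w^TK_\varepsilon w$ for a symmetric matrix $K_\varepsilon$. As $\varepsilon\to0$ we have $T\to J$, and so $K_\varepsilon\to K$. By Lemma 2.2, for fixed $\delta$ and $\varepsilon\to0$,

$$\mu_N(\Omega)=\mu_N(1)=1,\qquad \mu_1(\Omega)=\varepsilon(1+o(1)),\qquad \mu_1(1)=\varepsilon\lambda_{\min}(K).$$

Both inner limits therefore equal $1/\lambda_{\min}(K)$, and by (3.2) they are at most $m-1$. On the other hand, the vector $w=(1,\dots,1)^T$ gives

$$\lambda_{\min}(K)\le\frac1{m-1}\Big(1+\frac{(m-2)\delta}{2-\delta}\Big).$$

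Letting $\delta\to0$ finishes the proof. □

### 4.3. Summary of the constants

Table 1 collects the bounds, with the gain in rate measured by $-\ln\rho$. The second, third and last columns are best possible.

The fourth column comes from Theorems 3.1 and 3.2, and we do not claim that it is best possible for $m\ge3$. Model Problem 1 has $\kappa(\omega_*)\le1/(1-s^2)$, so by Theorem 4.1 the best constant is at least $1/\sigma_m$. It therefore lies between $1/\sigma_m$ and $\min(m-1,\sigma_m^{-2})$, and grows linearly with $m$.

**Table 1.** Bounds on the effect of relaxation, relative to $\omega=1$

| $m$ | Distance of $\omega_*$ from 1 | Gain in rate, common $\omega$ | Gain in $\kappa$, common $\omega$ | Gain in rate or $\kappa$, separate $\omega_i$ |
|---|---|---|---|---|
| 2 | 0 | 1 | 1 | 1 |
| 3 | 0.268 | 1.155 | 1.333 | 2 |
| 4 | 0.414 | 1.414 | 2 | 3 |
| 6 | 0.577 | 2 | 4 | 5 |
| 9 | 0.700 | 2.924 | 8 | 8 |

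## 5. Conclusions

We have extended the optimality theorem of Kamath and Sameh from two partitions to any number, with best possible constants. For a nonsingular system, the number of partitions alone limits both the position of the optimal parameter and the benefit of finding it. For the three-partition scheme of [9], the optimal $\omega$ always lies between $\sqrt3-1$ and $3-\sqrt3$. No common parameter improves the rate of convergence, or the square root of the condition number, by a factor greater than $2/\sqrt3$.

The analysis assumes linearly independent rows, exact projections, and the same parameters in the two sweeps. Within this setting, the exact constant for the condition number with a common parameter remains to be found for $m\ge3$.
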